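\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Small Branch-and-Bound Trees Limit Overfitting\\
in Gaussian Mean-Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio optimized on estimated returns tends to look better than it is.
We bound this error by the size of the branch-and-bound tree that proves its
optimality. The returns are estimated from $T$ Gaussian observations, the risk
is weighted by a convex function, and nodes are pruned by continuous
relaxations or Frank-Wolfe dual bounds. For a known covariance matrix and any
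bounded mixed-integer linear feasible set, the error per unit of risk is
$O(\sqrt{L/T})$ with high probability, provided that the penalty per unit of
risk is at least of this order. Here $L$ is essentially $k+J\ln N$, where $N$
counts the leaves, $k$ the continuous degrees of freedom of the solution, and
$J$ the dyadic distance scales in the proof. The number of assets does not
enter, and the branching rule is arbitrary. For finite feasible sets, we obtain
similar bounds on return and risk with an estimated covariance matrix.
\end{abstract}

\section{Introduction}

We consider mean-risk problems
\begin{equation}\label{prob:true}
\begin{array}{ll}
\max & r^\top y-h\big(\sqrt{y^\top My}\big)\\[1ex]
\textnormal{~s.t. } & y\in Y,
\end{array}
\end{equation}
where $r\in\R^n$ and $M\succ0$ are the mean and the covariance matrix of
normally distributed returns. The risk-weighting function
$h:\R_+\to\R_+$ is convex, differentiable and non-decreasing, with $h(0)=0$.
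The set $Y$ is a finite union of polytopes and does not depend on the data.
Every bounded mixed-integer linear set is such a union, with one polytope for
each assignment of the integer variables. Buchheim, De Santis, Rinaldi and
Trieu~\cite{bdrt} treat the knapsack set
\begin{equation}\label{knap}
Y=\{y\ge0\mid a^\top y\le b,\ y_i\in\Z\ \forall i\in I\}
\end{equation}
by a branch-and-bound algorithm whose dual bounds come from Frank-Wolfe
iterates. We assume $a>0$ when referring to this set.

In practice, and in the experiments of~\cite{bdrt}, $r$ is replaced by the
average $\hat r$ of $T$ observations. The problem actually solved is
\begin{equation}\label{prob:emp}
f^\star=\max_{y\in Y}\ \hat r^\top y-h(\sigma(y)),
\qquad \sigma(y)=\sqrt{y^\top\Sigma y},
\end{equation}
where $\Sigma$ is either $M$ or the sample covariance matrix. An optimal
solution $\hat y$ favors assets whose returns happen to be
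overestimated~\cite{smith}. Robust optimization relies on the risk term to
absorb this error, so that
\begin{equation}\label{promise}
r^\top\hat y\ge f^\star .
\end{equation}
For $h(t)=\Omega t$, the standard arguments ensure~\eqref{promise} with high
probability if $T\Omega^2$ is of order $n$, using a confidence
region~\cite{bgk}, or of order $\ln|Y|$, using a union bound~\cite{ksh}.
See~\cite{vbm,czmb} for recent a priori bounds for integer problems. A large
$\Omega$ is costly: in the tests of~\cite{bdrt}, every $\Omega\ge1/3$ led to
the empty portfolio. One would therefore like to know, after solving an
instance, whether a smaller value was enough.

For convex problems, the error can often be expressed through the degrees of
freedom of the solution; see~\cite{elkaroui,paulsen} for portfolios without
inequality constraints and~\cite{bellec} for penalized regression. This does
not carry over to integer variables. An integer solution is locally constant
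in the data, and its bias is caused by its jumps. A posteriori bounds that
allow non-convex sets use the number of observations needed to reproduce the
solution~\cite{cgr}, the choices available to a learning
algorithm~\cite{langford}, or the statistical complexity of the set of nearly
optimal solutions~\cite{koltchinskii,zrnic}. A mixed-integer solver reports
none of these. It does report the size of its tree.

\subsection{Our contribution}

We show that an overfitted solution is very unlikely to have a short proof of
optimality. Let $\Sigma=M$ and $h(t)=\Omega t$. Consider the event that
\eqref{promise} fails although
\begin{itemize}
\item some branch-and-bound tree with at most $N$ leaves proves the optimality
of $\hat y$,
\item $\hat y$ lies on a face of dimension at most $k$ of one of the polytopes
of $Y$, and
\item the proof involves at most $J$ dyadic distance scales, in the sense of
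Section~\ref{sec:cert}.
\end{itemize}
Theorem~\ref{thm:known} bounds its probability by
\begin{equation}\label{main}
\binom{N+J-1}{J}\exp\Big(\frac k{63}-\frac{T\Omega^2}{65}\Big),
\end{equation}
for all $n$, $r$, $M$ and $Y$. The same bound holds for any $h$ as above, on
the event $h(\sigma(\hat y))\ge\Omega\,\sigma(\hat y)$.

Admissible values of $N$, $k$ and $J$ can be read off the solution and its
proof. For 0-1 problems in which $M$ has a polynomial condition number, one can
always take $k=0$ and $J=O(\log n)$. If the tree has polynomial size, the
requirement on $T\Omega^2$ then drops from order $n$ to order $\log^2n$.

The tree may depend on the data in any way, and it may use arbitrary
disjunctions and valid inequalities for $Y$. Its description can be much longer
than $n$ bits, so~\eqref{main} is not obtained by counting trees. We do require
that the dual bounds come from the objective of~\eqref{prob:emp} itself.
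Reformulations that use integrality to strengthen the objective are not
covered. We know of no earlier bound on the estimation error in terms of the
size of an optimality proof. Three further results complete the picture.
\begin{itemize}
\item For pure integer sets and linear $h$, the failure of~\eqref{promise}
forces, with high probability, every such tree to have size exponential in
$T\Omega^2/J$ (Corollary~\ref{cor:lower}). Exponential lower bounds for
linearization methods were known for particular instances~\cite{hijazi}.
\item The logarithm of the binomial coefficient in~\eqref{main} has the correct
order along a two-parameter family of instances. In particular, it cannot be
replaced by $O(\ln N+\ln J)$ (Proposition~\ref{prop:tight}).
\item If $Y$ is finite, the covariance matrix may be estimated as well, even
for $n>T$. A small tree then also limits the underestimation of the risk. The
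size of $Y$ enters the probabilities only through a factor $2+\log_2|Y|/(T-2)$
(Theorem~\ref{thm:est}).
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:cert} extracts a certificate from a branch-and-bound tree and
proves the counting lemma behind our bounds. Section~\ref{sec:known} deals with
a known covariance matrix and Section~\ref{sec:est} with an estimated one.
Section~\ref{sec:concl} concludes. The more technical proofs are collected in
the Appendix.

\section{Optimality certificates from Frank-Wolfe dual bounds}\label{sec:cert}

A Frank-Wolfe dual bound replaces the risk term by a linearization. After the
enumeration, we discard the tree and keep one linearization per leaf.
Certificates of this kind appear in the duality theory of convex mixed-integer
problems~\cite{baes,basu}.

\subsection{Size and resolution of a certificate}

Let $\Sigma\succeq0$ be non-zero. For $v,y\in\R^n$ with
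$\sigma(v),\sigma(y)>0$, define
\[
\dist(v,y)=\Big\|\frac{\Sigma^{1/2}v}{\sigma(v)}-\frac{\Sigma^{1/2}y}{\sigma(y)}\Big\|,
\]
so that the correlation of the two portfolios is $1-\dist(v,y)^2/2$. Write
$t_+=\max\{t,0\}$. A point $v$ with $\sigma(v)>0$ \emph{covers} $y\in Y$ if
\begin{equation}\label{cover}
\hat r^\top y-h\Big(\frac{(v^\top\Sigma y)_+}{\sigma(v)}\Big)\le f^\star .
\end{equation}
A \emph{certificate} is a finite set of points that together cover $Y$. An
optimal solution $\hat y$ with $\sigma(\hat y)>0$ has \emph{resolution} $J$ if
it covers every $y\in Y$ with $\sigma(y)>0$ and $\dist(y,\hat y)<2^{1-J}$.

\begin{lemma}\label{lem:basic}
Let $\hat y$ be optimal for Problem~\eqref{prob:emp}, with $\sigma(\hat y)>0$.
\begin{itemize}
\item[(a)] Let $\ell_1,\dots,\ell_N$ be affine minorants of $h\circ\sigma$ on
$\R^n$ such that $\min_i(\hat r^\top y-\ell_i(y))\le f^\star$ for all $y\in Y$.
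Then there is a certificate of size at most $N$.
\item[(b)] The same holds if $Y$ is contained in a union of $N$ polytopes on
each of which the objective of~\eqref{prob:emp} is at most $f^\star$.
\item[(c)] If every point $v$ of some certificate satisfies $\dist(v,\hat y)=0$
or $\dist(v,\hat y)\ge2^{2-J}$, then $\hat y$ has resolution $J$.
\item[(d)] If $Y\subseteq\Z^n$, $\|y\|\le B$ on $Y$, and $\Sigma\succ0$ has
condition number $\kappa$, then $\hat y$ has resolution
$J=1+\lceil\log_2(\kappa B^2)\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An affine minorant $\ell$ is bounded above on $\ker\Sigma$, so its gradient
has the form $\Sigma v$. Suppose $\Sigma v\neq0$. Given $y$, let
$t=(v^\top\Sigma y)_+/\sigma(v)$. Then
$\ell(y)\le\ell(tv/\sigma(v))\le h(t)$, so $v$ covers every $y\in Y$ with
$\hat r^\top y-\ell(y)\le f^\star$. If $\ell$ is constant, then $\ell\le0$ and
$\hat y$ covers these points.

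(b) At a maximizer over one of the polytopes, the optimality conditions give a
tangent $\ell$ of $h\circ\sigma$ such that $\hat r^\top y-\ell(y)$ has the same
maximum over this polytope. Now apply~(a).

(c) If $\dist(y,\hat y)<2^{1-J}$, then $\dist(y,\hat y)\le\dist(y,v)$ for every
$v$ in the certificate. Replacing $v$ by $\hat y$ therefore does not increase
the left hand side of~\eqref{cover}.

(d) Two linearly independent integer vectors span a parallelogram of area at
least $1$. Its image under $\Sigma^{1/2}$ has area at least
$\lambda_{\min}(\Sigma)$. For points of $Y$, the sine of the angle between the
images, and hence $\dist$, is thus at least $1/(\kappa B^2)\ge2^{1-J}$. For
dependent non-zero vectors, $\dist\in\{0,2\}$. So only points with
$\dist(y,\hat y)=0$ must be covered, and for them~\eqref{cover} follows from
the definition of $f^\star$.
\end{proof}

By~(b), a branch-and-bound tree with $N$ leaves, pruned by continuous
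relaxations or by weaker bounds, gives a certificate of size at most $N$. The
algorithm of~\cite{bdrt} discards a pruned node together with all siblings
beyond it. These lie in one polytope with the same bound and count as one leaf.
By~(a), an outer approximation run with $N$ linearizations also gives such a
certificate, however much work went into its master problems.

Let $\Omega>0$ and let $N,J\ge1$ be integers. We call $\hat y$
\emph{$(\Omega,N,J)$-certified}, or just \emph{certified}, if
\begin{itemize}
\item[(i)] $\hat y$ is optimal for Problem~\eqref{prob:emp} and
$h(\sigma(\hat y))\ge\Omega\,\sigma(\hat y)>0$;
\item[(ii)] there is a certificate of size at most $N$;
\item[(iii)] $\hat y$ has resolution $J$.
\end{itemize}
Since $h$ is convex with $h(0)=0$, condition~(i) implies
\begin{equation}\label{slope}
h(\sigma(\hat y))-h(t)\ge\Omega\,(\sigma(\hat y)-t)
\qquad\text{for }0\le t\le\sigma(\hat y).
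\end{equation}
In particular, a point $v$ covering $\hat y$ has $\dist(v,\hat y)=0$. So at most
$N-1$ points of the certificate have a positive distance from $\hat y$. We
abbreviate
\[
\beta(N,J)=\binom{N+J-1}{J}\le N^J .
\]

\subsection{A counting lemma}

The following bound does not depend on the dimension. Its proof uses nested
greedy nets, as in chaining arguments, but builds them in the order of the
given sequence.

\begin{lemma}\label{lem:count}
Let $u_1,\dots,u_q$ be unit vectors with pairwise distances greater than
$2^{-J}$. Suppose that for each $l$ there is a set $U_l$ of at most $N-1$
points such that
\begin{equation}\label{apollo}
\forall\, i<l\quad\exists\, v\in U_l\colon\quad
\|u_i-v\|\le\tfrac18\|u_i-u_l\| .
\end{equation}
Then $q\le\beta(N,J)$.
\end{lemma}

\begin{proof}
We construct nested partitions of the vectors. At level $0$ there is a single
class. For $j=1,\dots,J$, split each class of level $j-1$ as follows. Choose
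its remaining vector of smallest index as a \emph{leader}, remove all remaining
vectors within distance $2^{-j}$ of the leader as a new class, and repeat.
Number the new classes $0,1,2,\dots$ in the order of their creation.

Classes of level $j\ge0$ have diameter at most $2^{1-j}$, and classes of level
$J$ are singletons. Hence $u_l$ is determined by the numbers
$(\nu_1,\dots,\nu_J)$ of its classes. It suffices to prove
$\sum_j\nu_j\le N-1$, since exactly $\beta(N,J)$ vectors in $\Z_+^J$ have this
property.

When the class of $u_l$ of level $j-1$ is split, $\nu_j$ leaders are chosen
before the one that removes $u_l$. Call them the \emph{rivals} of level $j$.
They have indices smaller than $l$, so~\eqref{apollo} assigns a point of $U_l$
to each rival.

Let $u$ be a rival of level $j$, and let $u'$ be a later rival of level $j$ or
a rival of a higher level. Both belong to the class of $u_l$ of level $j-1$, so
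both are within distance $2^{2-j}$ of $u_l$. Moreover, $u'$ still remained
after the class of $u$ had been removed, so $\|u-u'\|>2^{-j}$. If the same
point were assigned to both, then~\eqref{apollo} would give
$\|u-u'\|\le\frac28\,2^{2-j}=2^{-j}$. Thus the $\sum_j\nu_j$ rivals are
assigned to distinct points of $U_l$.
\end{proof}

\section{Error analysis for a known covariance matrix}\label{sec:known}

In this section, $\Sigma=M$ and $\hat r\sim\mathcal N(r,M/T)$. For $y\in Y$, let
$K(y)$ be the smallest dimension of a face of one of the polytopes of $Y$ that
contains $y$. For the set~\eqref{knap}, $K(y)$ is at most the number of positive
continuous variables. For finite $Y$, it is zero.

\subsection{Removing noise in the direction of the solution}

We move $\hat r$ backwards in the direction of its own solution. If this
solution is overfitted, the Gaussian density grows considerably. That makes
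overfitting improbable, unless the map sends many points to the same image or
shrinks volumes. The next two lemmas control these two effects. In both, we
assume that $M$ is the identity and $0<s\le\Omega/64$.

\begin{lemma}\label{lem:fibre}
For every $w\in\R^n$, there are at most $\beta(N,J)$ vectors $c$ such that
Problem~\eqref{prob:emp} with $\hat r=c$ has a certified solution $y$ with
$c-sy/\|y\|=w$.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_q$ be distinct such vectors, with solutions $y_i$ and
directions $u_i=y_i/\|y_i\|$. The $u_i$ are distinct, since $c_i=w+su_i$. Order
the instances so that their optimal values satisfy
$f_1^\star\ge\dots\ge f_q^\star$.

Let $i<l$, and let $v$ be any unit vector that covers $y_i$ in instance $l$.
Then
\[
c_l^\top y_i-h\big((v^\top y_i)_+\big)\le f_l^\star\le f_i^\star
=c_i^\top y_i-h(\|y_i\|).
\]
Together with~\eqref{slope} for $y_i$, this yields
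\[
\Omega\,\|y_i\|\big(1-(v^\top u_i)_+\big)\le(c_i-c_l)^\top y_i
=s\,\|y_i\|\,(1-u_l^\top u_i).
\]
As $s\le\Omega/64$, we get $v^\top u_i>0$ and
$\|u_i-v\|\le\frac18\|u_i-u_l\|$. In particular, $v\ne u_l$.

So $y_l$ does not cover $y_i$ in instance $l$, which implies
$\|u_i-u_l\|\ge2^{1-J}$. Furthermore, \eqref{apollo} holds if $U_l$ consists of
the normalized points of the certificate of instance $l$ other than $u_l$.
Lemma~\ref{lem:count} gives the result.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $A$ be an affine subspace of dimension at most $k$. Let $C_A$ be the set of
all $c\in\R^n$ for which $c^\top y-h(\|y\|)$ has a maximizer $y\neq0$ on $A$
with $h'(\|y\|)\ge\Omega$. Then $\Psi_A(c)=c-sy/\|y\|$ is well defined on
$C_A$, and
\[
\vol\big(\Psi_A^{-1}(S)\big)\le e^{k/63}\vol(S)
\qquad\text{for all measurable }S\subseteq\R^n .
\]
\end{lemma}

The proof is given in the Appendix.

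\subsection{The error bound}

\begin{theorem}\label{thm:known}
Let $\Sigma=M\succ0$ and $\hat r\sim\mathcal N(r,M/T)$. Fix $\Omega,N,J$, an
integer $k\ge0$, and numbers $D>0$ and $0<s\le\Omega/64$. The probability that
Problem~\eqref{prob:emp} has an $(\Omega,N,J)$-certified solution $\hat y$ with
\[
K(\hat y)\le k\qquad\text{and}\qquad(\hat r-r)^\top\hat y\ge D\,\sigma(\hat y)
\]
is at most
\[
\beta(N,J)\,\exp\Big(\frac k{63}-T\Big(sD-\frac{s^2}2\Big)\Big).
\]
In particular, \eqref{main} bounds the probability that some certified solution
with $K(\hat y)\le k$ violates~\eqref{promise}.
\end{theorem}

\begin{proof}
Use $M^{1/2}y$ as the variable, and multiply the objective, $\Omega$, $D$ and
$s$ by $\sqrt T$. We may then assume that $M$ is the identity and $T=1$. Let
$\phi$ be the density of $\hat r$.

A solution $\hat y$ as in the statement lies in the relative interior of a face
of dimension at most $k$. By concavity, it maximizes the objective on the
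affine hull $A$ of this face, and by convexity of $h$ we have
$h'(\|\hat y\|)\ge\Omega$. There are finitely many faces. We can thus partition
the event into sets $E_A\subseteq C_A$ such that every $c\in E_A$ has a
solution $\hat y$ as in the statement with
$\Psi_A(c)=c-s\hat y/\|\hat y\|$. The event belonging to one face is a
projection of a $\sigma$-compact set, and $\Psi_A$ has a $\sigma$-compact
graph. So the $E_A$ can be chosen Borel, and their images are Lebesgue
measurable.

For $c\in E_A$, we have
\[
\frac{\phi(c)}{\phi(\Psi_A(c))}
=\exp\Big(-s\,\frac{(c-r)^\top\hat y}{\|\hat y\|}+\frac{s^2}2\Big)
\le e^{-sD+s^2/2}.
\]
Lemma~\ref{lem:volume} now gives
\[
\sum_A\int_{E_A}\phi(c)\,dc\le e^{k/63-sD+s^2/2}
\int_{\R^n}\big|\{A\mid w\in\Psi_A(E_A)\}\big|\,\phi(w)\,dw .
\]
Since the $E_A$ are disjoint, the cardinality in the integrand is at most
$\beta(N,J)$ by Lemma~\ref{lem:fibre}. This proves the first claim.

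If~\eqref{promise} fails, then
$(\hat r-r)^\top\hat y>h(\sigma(\hat y))\ge\Omega\,\sigma(\hat y)$. The second
claim follows with $D=\Omega$ and $s=\Omega/64$, as $127/8192>1/65$.
\end{proof}

The numbers $k$, $N$ and $J$ need not be fixed before the solver is started.

\begin{corollary}\label{cor:post}
In the setting of Theorem~\ref{thm:known}, fix $\Omega>0$ and
$\delta\in(0,1)$. With probability at least $1-\delta$, for all $N,J$ and every
$(\Omega,N,J)$-certified solution $\hat y$,
\[
(\hat r-r)^\top\hat y\le\Big(\sqrt{\frac{2L}T}+\frac{64L}{\Omega T}\Big)\sigma(\hat y),
\]
where $k=K(\hat y)$ and
$L=\frac k{63}+\ln\beta(N,J)+2\ln\big((k+2)(N+1)(J+1)\big)+\ln\frac1\delta$.
\end{corollary}

\begin{proof}
For each triple $(k,N,J)$, apply Theorem~\ref{thm:known} with
$s=\min\{\sqrt{2L/T},\Omega/64\}$ and $D=s/2+L/(Ts)$. The resulting
probabilities $\delta\big((k+2)(N+1)(J+1)\big)^{-2}$ sum to less than $\delta$.
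\end{proof}

This also bounds the loss in Problem~\eqref{prob:true}. If $y^\star$ is a fixed
optimal solution of that problem, the loss of $\hat y$ is at most
$(\hat r-r)^\top\hat y-(\hat r-r)^\top y^\star$. The last term is a centered
normal variable with variance $\sigma(y^\star)^2/T$.

\subsection{Lower bounds on the size of the tree}

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:known}, let $Y\subseteq\Z^n$ and
$h(t)=\Omega t$, and choose $J$ as in Lemma~\ref{lem:basic}(d). With
probability at least $1-\delta$, either all optimal solutions
satisfy~\eqref{promise}, or every certificate has more than
$\big(\delta\,e^{T\Omega^2/65}\big)^{1/J}$ points.
\end{corollary}

\begin{proof}
An optimal solution violating~\eqref{promise} is non-zero. Let $N$ be the
integer part of the given number. If $N=0$, there is nothing to prove.
Otherwise, apply~\eqref{main} with $k=0$ and $\beta(N,J)\le N^J$.
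\end{proof}

As an example, take the set~\eqref{knap} with integer variables only, unit
prices and $b=n$. Let $M$ be the identity, $r=0$ and $T\Omega^2=n/4$. Buying one
unit of each asset with $\hat r_i>0$ gives
$\sqrt T\,\hat r^\top y/\sigma(y)=(1+o(1))\sqrt{n/\pi}$ in probability. So
$f^\star>0=r^\top\hat y$ with probability tending to one, and every tree needs
$\exp(cn/\log n)$ leaves for some constant $c>0$. This remains true if each
node is relaxed to the convex hull of its integer points.

\subsection{The role of the resolution}

One may suspect that $J$ is an artifact of the proof. The following instances,
analyzed in the Appendix, show that it is needed.

\begin{proposition}\label{prop:tight}
There is an integer $C$ with the following property. Let $d,q\ge1$ be integers
with $d\le2^q$ and $n=dq\ge C$, and set
\[
\Omega=\sqrt n/5,\qquad N=\lfloor q\,e^{10d}\rfloor,\qquad J=Cq .
\]
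Then there is an instance with $Y\subseteq\Z^n$, $h(t)=t^2/2$ and $T=1$ in
which, with probability at least $1/2$, an $(\Omega,N,J)$-certified solution
violates~\eqref{promise}.
\end{proposition}

Here $\ln\beta(N,J)\le J\ln\big(e(1+N/J)\big)=O(n)$, while $T\Omega^2=n/25$. In
any bound of the form $\exp(\psi(N,J)-cT\Omega^2)$ for pure integer problems,
$\psi$ must therefore be at least of the order of $\ln\beta(N,J)$ along this
family. For $d=1$, we have $\ln N+\ln J=O(\log n)$, so this quantity is too
small.

\section{Error analysis for an estimated covariance matrix}\label{sec:est}

Now let $Y$ be finite and $T\ge3$. Given independent observations
$c_1,\dots,c_T\sim\mathcal N(r,M)$, we use
\[
\hat r=\frac1T\sum_{t}c_t,\qquad
\Sigma=\hat M=\frac1T\sum_t(c_t-\hat r)(c_t-\hat r)^\top .
\]
The risk $\sigma$, certificates and resolution all refer to $\hat M$, which may
be singular. Set $m=T-2$ and $\Lambda=2+\log_2|Y|/m$.

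An orthogonal transformation of the observations yields a $T\times n$ matrix
$G$ with independent $\mathcal N(0,M/T)$ rows. Its first row is
$e^\top=(\hat r-r)^\top$, and its other rows form a matrix $Z$ with
$Z^\top Z=\hat M$. Shifting $\hat r$ along $\hat M\hat y$ would introduce a
dependence on $n$. We instead rotate $G$, turning part of the error in the mean
into sample variance. Different solutions then see different sample covariance
matrices, but Lemma~\ref{lem:count} can still be applied.

\begin{lemma}\label{lem:rot}
Let $Y$ be finite. Let $G$ have independent $\mathcal N(0,M/T)$ rows, split
into $e^\top$ and $Z$ as above. Fix $c\in\R^n$ and $\iota\in\{0,1\}$, and
consider Problem~\eqref{prob:emp} with $\hat r=c+\iota e$ and
$\Sigma=Z^\top Z$. Let $0<D<D'$.
\begin{itemize}
\item[(a)] For fixed $y\ne0$, we have $\Prob(e^\top y\ge D\|Zy\|)\le D^{-m}$.
\item[(b)] Let $\varphi\in(0,\pi/2)$ satisfy $\sin\varphi\le D$ and
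$(81D'+64D+64\iota/\Omega)\sin\varphi\le1$. The probability that some certified
solution $\hat y$ has $D\le e^\top\hat y/\|Z\hat y\|\le D'$ is at most
$\beta(N,J)\,(\cos\varphi+D\sin\varphi)^{-m}$.
\end{itemize}
\end{lemma}

The case $\iota=1$ controls the return. The case $\iota=0$ controls the risk,
with $e$ playing the role of a ghost sample as in learning theory. We state the
result in the parametrization $\Omega=\sqrt{(1-\varepsilon)/\varepsilon}$ used
in~\cite{bdrt}.

\begin{theorem}\label{thm:est}
Let $Y$ be finite, and let $\hat r$ and $\Sigma=\hat M$ be computed from
$T\ge3$ independent $\mathcal N(r,M)$ observations, with $M\succ0$. Fix
$\Omega,N,J$, and let $\varepsilon=1/(1+\Omega^2)$.
\begin{itemize}
\item[(i)] The probability that some $(\Omega,N,J)$-certified solution
satisfies $(\hat r-r)^\top\hat y\ge\Omega\,\sigma(\hat y)$, and hence the
probability that one violates~\eqref{promise}, is at most
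\[
\Lambda\,\beta(N,J)\exp\big(-(T-2)(1-\varepsilon)/260\big).
\]
\item[(ii)] For $0<u<1$, the probability that some $(\Omega,N,J)$-certified
solution satisfies $\hat y^\top\hat M\hat y\le(1-u)\,\hat y^\top M\hat y$ is at
most
\[
T\Lambda\,\beta(N,J)\exp\big(-Tu^2/520\big).
\]
\end{itemize}
\end{theorem}

Both proofs are given in the Appendix.

\section{Conclusions}\label{sec:concl}

For Gaussian mean-risk problems, the dual bounds collected during a
branch-and-bound run also carry statistical information. Their number and
resolution, together with the continuous degrees of freedom, can take the place
of the dimension in the choice of $\Omega$. Conversely, an integer solution
whose estimation error exceeds a large risk penalty is unlikely to have a small
tree of bounded resolution, whatever branching rule is used.

We have not optimized the constants, and they are too large to give a useful
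numerical guarantee for four years of weekly data, as used in~\cite{bdrt}. Our
proofs need normally distributed returns and exact optimality. They do not
cover continuous variables combined with an estimated covariance matrix.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $y,y'$ be two maximizers of the stated kind, and let
$\bar t=(\|y\|+\|y'\|)/2$. Their midpoint is a maximizer too, so
\[
h(\|y+y'\|/2)=\tfrac12\big(h(\|y\|)+h(\|y'\|)\big)\ge h(\bar t).
\]
Since $h'(\bar t)\ge\Omega>0$, this forces $\|y+y'\|=\|y\|+\|y'\|$. Hence $y$
and $y'$ have the same direction, and $\Psi_A$ is well defined. Let $\Pi$ be the
orthogonal projection onto the linear space $V$ parallel to $A$. The maximizers
depend only on $\Pi c$, so $\Psi_A$ is a translation on each fibre of $\Pi$.
This settles the case $\dim A=0$. Otherwise, by Fubini's theorem, it suffices
to prove the volume bound for the induced map $\tau:\Pi c\mapsto\Pi\Psi_A(c)$
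and Borel sets $S\subseteq V$.

For a convex function $g$ on $A$, let $\mu_g(W)=\vol(\partial g(W))$ be its
Monge-Amp\`ere measure. We use the standard facts that
$\mu_{g_1+g_2}\ge\mu_{g_1}$ for convex $g_1,g_2$, and
$\mu_{\lambda g}=\lambda^{\dim A}\mu_g$ for $\lambda>0$; see
\cite[Chapter~2]{figalli}. With $\theta=s/\Omega\le1/64$, define convex
functions on $A$ by
\[
g(y)=h(\|y\|),\qquad
\tilde g(y)=(1-\theta)\,g(y)+\theta\int_0^{\|y\|}(h'(t)-\Omega)_+\,dt .
\]
Then $\mu_g\le(1-\theta)^{-k}\mu_{\tilde g}\le e^{k/63}\mu_{\tilde g}$.

At a point $y\ne0$ with $h'(\|y\|)\ge\Omega$, both functions are
differentiable, with gradients in $V$, and
$\nabla\tilde g(y)=\nabla g(y)-s\Pi y/\|y\|$. Such a point is a maximizer for
$c$ exactly if $\nabla g(y)=\Pi c$. Hence $\tau^{-1}(S)=\nabla g(W)$ for
\[
W=\{y\in A\setminus\{0\}\mid h'(\|y\|)\ge\Omega,\ \nabla\tilde g(y)\in S\}.
\]
We conclude that
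$\vol(\tau^{-1}(S))=\mu_g(W)\le e^{k/63}\mu_{\tilde g}(W)\le e^{k/63}\vol(S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\lambda_i=2^{-i/d}$, $M=\mathrm{diag}(\lambda_1^2,\dots,\lambda_n^2)$,
$r=0$, and $Y=\{y\in\Z^n\mid\|y\|_\infty\le2^{q+1}\sqrt n\}$. Since $n\le4^q$,
Lemma~\ref{lem:basic}(d) gives a resolution of $O(q)$. With $x=M^{1/2}y$ and the
standard normal vector $\xi=M^{-1/2}\hat r$, the objective is
$\frac12(\|\xi\|^2-\|\xi-x\|^2)$.

Let $\hat y_i$ be the integer closest to $\xi_i/\lambda_i$, and let
$\omega_i=\xi_i/\lambda_i-\hat y_i\in[-\frac12,\frac12]$. For large $n$, we have
$0.9\sqrt n\le\|\xi\|\le1.1\sqrt n$ with probability at least $3/4$. In this
case $\hat y$ is feasible and optimal. From
$\|\xi-M^{1/2}\hat y\|\le\sqrt n/2$, we get $f^\star>0=r^\top\hat y$ and
$h(\sigma(\hat y))/\sigma(\hat y)=\sigma(\hat y)/2\ge\sqrt n/5$.

We fix the variables in their natural order. Call $(y_1,\dots,y_i)\in\Z^i$
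\emph{open} if
$\sum_{l\le i}(\xi_l-\lambda_ly_l)^2<\|\xi-M^{1/2}\hat y\|^2$. Nodes that are not
open can be pruned, and no node of depth $n$ is open. The non-open children of
an open node form two half-lines, one on each side of the relaxed optimum, and
each half-line is pruned by a single relaxation. By
Lemma~\ref{lem:basic}(b), it remains to count the open nodes.

With $z_l=y_l-\hat y_l$ and $b_l=4^{(i-l)/d}$, an open node of depth $i$
satisfies
\[
\sum_{l\le i}b_l\,(z_l^2-2z_l\omega_l)<\sum_{l>i}b_l\,\omega_l^2\le d/4 .
\]
The $\omega_l$ are independent. Their densities are at most $2$, being
periodizations of unimodal densities bounded by $1$. For $b\ge1$, it follows
that
\[
\E\sum_{z\in\Z}e^{-b(z^2-2z\omega_l)}
\le1+\sum_{z\neq0}\frac{e^{-b(z^2-|z|)}}{b|z|}\le1+\frac3b .
\]
As $\sum_{l\le i}1/b_l\le2d$, the expected number of open nodes of depth $i$ is
at most $e^{d/4}\prod_{l\le i}(1+3/b_l)\le e^{7d}$. By Markov's inequality,
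with probability at least $3/4$ there are at most $4ne^{7d}$ open nodes. This
gives at most $8ne^{7d}\le qe^{10d}$ leaves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
For a unit vector $p\in\R^{T-1}$ and $\varphi\in(0,\pi/2)$, let $O_p$ be the
rotation of $\R\times\R^{T-1}$ that maps
\[
(\alpha_0,\ \alpha_1p)\mapsto
\big(\alpha_0\cos\varphi-\alpha_1\sin\varphi,\
(\alpha_1\cos\varphi+\alpha_0\sin\varphi)\,p\big)
\]
and fixes the orthogonal complement of this plane.

Fix $y\ne0$ and write $Gy=\|Gy\|(\sin\vartheta,\,p\cos\vartheta)$ with
$|\vartheta|<\pi/2$, so that $\tan\vartheta=e^\top y/\|Zy\|$. The variables
$\|Gy\|$, $\vartheta$, $p$ and $G_\perp=G-Gyy^\top M/(y^\top My)$ are
independent. The density of $\vartheta$ is proportional to $\cos^m\vartheta$,
and the law of $G_\perp$ is invariant under rotations of $\R^T$. The map
$\Theta_y(G)=O_pG$ preserves $\|Gy\|$ and $p$, rotates $G_\perp$, and decreases
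$\vartheta$ by $\varphi$. Since
$\cos(\vartheta-\varphi)/\cos\vartheta=\cos\varphi+\tan\vartheta\sin\varphi$,
every event $E\subseteq\{\tan\vartheta\ge D\}$ satisfies
\begin{equation}\label{rotineq}
\Prob(E)\le(\cos\varphi+D\sin\varphi)^{-m}\,\Prob(\Theta_y(E)).
\end{equation}
For $\tan\varphi=D$, the factor is $(1+D^2)^{-m/2}$. This proves~(a).

For~(b), partition the event into sets $E_y$, $y\in Y$, such that $y$ is a
solution as in the statement on $E_y$. By~\eqref{rotineq}, it suffices to show
that any matrix $G'$ lies in at most $\beta(N,J)$ of the sets $\Theta_y(E_y)$.
Suppose that $G'=O_{p_i}G_i$ for $i=1,\dots,q$, where the $y_i$ are distinct,
$G_i\in E_{y_i}$ has the parts $e_i^\top$ and $Z_i$, and
$p_i=Z_iy_i/\|Z_iy_i\|$. The $G_i$ are distinct, hence so are the $p_i$. Order
the instances so that $f_1^\star\ge\dots\ge f_q^\star$.

Fix $i<l$. Let $\sigma_i=\|Z_iy_i\|$, $\Delta=e_i^\top y_i/\sigma_i\in[D,D']$
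and $\gamma=1-p_i^\top p_l$. We have $G'y_i=(\alpha,\rho p_i)$ for some
$\alpha$, where $\rho=\sigma_i(\cos\varphi+\Delta\sin\varphi)$. From
$1-\cos\varphi\le\sin^2\varphi\le D\sin\varphi$, we see that
\[
\eta_1=1-\frac{\sigma_i}\rho\in[0,\,D'\sin\varphi],\qquad
\eta_2=\frac{\iota\sin\varphi}\Omega+1-\cos\varphi
\le\Big(\frac\iota\Omega+D\Big)\sin\varphi .
\]
Thus $81\eta_1+64\eta_2\le1$. Applying $O_{p_i}^{-1}$ and $O_{p_l}^{-1}$ to
$G'y_i$ gives $\sigma_i=\rho\cos\varphi-\alpha\sin\varphi$ and
\begin{equation}\label{cross}
(e_i-e_l)^\top y_i=\rho\gamma\sin\varphi,\qquad
Z_ly_i=\rho\,(p_i-\eta\,p_l),\qquad\eta=\eta_1-\gamma(1-\cos\varphi).
\end{equation}

Take any point $v_0$ that covers $y_i$ in instance $l$, and let
$v=Z_lv_0/\|Z_lv_0\|$. From~\eqref{cover} and $f_l^\star\le f_i^\star$, we
obtain
\[
h(\sigma_i)-h\big((v^\top Z_ly_i)_+\big)\le\iota\rho\gamma\sin\varphi .
\]
By~\eqref{slope}, this implies
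$(v^\top Z_ly_i)_+\ge\rho\,(1-\eta_1-\iota\gamma\sin\varphi/\Omega)$. The right
hand side is positive, so the positive part can be dropped.
Inserting~\eqref{cross} yields
$1-v^\top p_i\le\eta_1(1-v^\top p_l)+\eta_2\gamma$, that is,
\[
\|v-p_i\|^2\le\eta_1\|v-p_l\|^2+\eta_2\|p_i-p_l\|^2 .
\]
If $\|p_i-p_l\|<8\|v-p_i\|$, then $\|v-p_l\|<9\|v-p_i\|$. The right hand side
would then be less than $(81\eta_1+64\eta_2)\|v-p_i\|^2$, a contradiction. Hence
\[
\|v-p_i\|\le\tfrac18\|p_i-p_l\| .
\]
In particular $v\ne p_l$, so $y_l$ does not cover $y_i$ in instance $l$.
Moreover, the vectors $p_i$ satisfy~\eqref{apollo}, with $U_l$ obtained from
the certificate of instance $l$.

It remains to check their distances. Since $|\eta|\le1/4$, the vectors
$p_i-\eta p_l$ and $(1-\eta)p_l$ have norm at least $3/4$, and normalization is
$\frac43$-Lipschitz on such vectors. By~\eqref{cross} and the resolution of
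$y_l$, we have in instance $l$
\[
2^{1-J}\le\dist(y_i,y_l)\le\tfrac43\|p_i-p_l\| .
\]
So $\|p_i-p_l\|>2^{-J}$, and Lemma~\ref{lem:count} gives $q\le\beta(N,J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\bar D=2|Y|^{1/m}$. By Lemma~\ref{lem:rot}(a), the probability that
$e^\top y\ge\bar D\|Zy\|$ for some non-zero $y\in Y$ is at most $2^{-m}$.

(i) Apply Lemma~\ref{lem:rot}(b) with $c=r$ and $\iota=1$ to the intervals
$[D_j,D_{j+1}]$, where
\[
D_0=\Omega,\qquad D_{j+1}=2(D_j+1/\Omega),\qquad
\sin\varphi_j=\frac1{256\,(D_j+1/\Omega)} .
\]
Its assumptions hold because $\sin\varphi_j\le D_j/256$ and $162+64\le256$. The
number $x_j=D_j\sin\varphi_j$ lies between $(1-\varepsilon)/256$ and $1/256$,
so that
\[
\ln(\cos\varphi_j+D_j\sin\varphi_j)\ge\ln\big(1+\tfrac{255}{256}x_j\big)
\ge\tfrac{255}{257}\,x_j\ge\frac{1-\varepsilon}{260}.
\]
As $D_j\ge2^{j+1}$ for $j\ge1$, at most $\Lambda-1$ intervals are needed to
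reach $\bar D$. Adding their probabilities and $2^{-m}$ proves~(i).

(ii) We may assume $Tu^2\ge520$, since the bound exceeds $1$ otherwise. Now let
$e\sim\mathcal N(0,M/T)$ be independent of the observations. As $\hat r$ is
independent of $Z$, we can condition on $\hat r$ and use Lemma~\ref{lem:rot}
with $c=\hat r$ and $\iota=0$. Set
\[
D=\frac{\sqrt u}{16},\qquad D_j=2^jD,\qquad
\sin\varphi_j=\frac{D^2}{D_j\sqrt{1+D^2}} .
\]
The assumptions of part~(b) hold for $[D_j,D_{j+1}]$ because $226D^2\le1$.
Furthermore,
\[
\cos\varphi_j+D_j\sin\varphi_j\ge\cos\varphi_0+D\sin\varphi_0=\sqrt{1+D^2}.
\]
Summing as in~(i), the probability that some certified solution has
$e^\top\hat y\ge D\|Z\hat y\|$ is at most
\begin{equation}\label{ghost}
\big(\Lambda+\log_2(2/D)\big)\,\beta(N,J)\,(1+D^2)^{-m/2}.
\end{equation}

Suppose the observations admit a solution $\hat y$ as in~(ii), and choose the
first one in a fixed order of $Y$. Given the observations, $e^\top\hat y$ is
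centered normal with variance $\hat y^\top M\hat y/T$. Let
$x=D\sqrt{T(1-u)}$. The conditional probability of
$e^\top\hat y\ge D\|Z\hat y\|$ is at least the standard normal tail at $x$,
which is at least $e^{-x^2/2}/(\sqrt{2\pi}\,(1+x))$. The probability in~(ii) is
therefore at most~\eqref{ghost} multiplied by
$\sqrt{2\pi}\,(1+x)\,e^{x^2/2}$. Using $\ln(1+D^2)\ge D^2-D^4/2$, we find
\[
\frac{x^2}2-\frac m2\ln(1+D^2)\le D^2-\frac{TD^2}2\Big(u-\frac{D^2}2\Big)
\le\frac1{256}-\frac{Tu^2}{520}.
\]
Finally, $x\le\sqrt T/16$, $\log_2(2/D)\le5+\frac14\log_2T$, $\Lambda\ge2$ and
$T\ge520$ imply
\[
\sqrt{2\pi}\,e^{1/256}\,(1+x)\big(\Lambda+\log_2(2/D)\big)\le T\Lambda .
\qedhere
\]
\end{proof}

\end{document}
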